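# A Short Proof of the Concavity of Expected Rank Functions for Batched Network Coding under Stationary Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive recoding chooses how many packets to send for each batch of a batched network code so as to maximize the expected rank at the next node. Yin, Tang, Ng, Yang, Wang and Zhou proved that, for uniformly random recoding and a stationary loss pattern independent of the recoding, the expected rank is increasing and concave in the number of packets sent. They also gave conditions for strict concavity over every finite field and in the large-field limit. We prove their theorem in full by identifying the drop between two consecutive increments with the probability of a single event. The proof needs no lemma on the expected rank of a random matrix and no conditioning on the number of received packets. It also shows that the strictness conditions are necessary.

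## I. Introduction

Random linear network coding [1] protects against packet loss by letting each node send random linear combinations of the packets it holds. *Batched network coding*, of which BATS codes [2] are an example, keeps the cost low by combining packets only within small *batches*. This operation is called *recoding*. The information left in a batch is measured by its rank, and the expected rank at the destination bounds the achievable rate [3].

In *adaptive recoding*, the number of packets sent for a batch depends on its rank. The choice is governed by the *expected rank function* $E_r(t)$, the mean rank at the next node when $t$ packets are sent for a batch of rank $r$. Earlier work treats this function at several levels of generality.

- Optimization models were formulated for independent loss in [4], [5] and for burst loss in [6].
- For independent loss and a large field, the increments of $E_r$ are multiples of binomial tail probabilities, from which concavity follows [7, Lemmas 1 and 2].
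- For every stationary loss pattern and every field size, Yin et al. [8, Theorem 1] proved that $E_r$ is concave and gave conditions for strictness. This theorem underlies their unified framework and is quoted in later work such as [9].

The only earlier proof of the general theorem that we know is the one in [8]. It first represents $E_r(t)$ by a product of random matrices. It then proves concavity and strictness for a channel without loss. Finally, it transfers these properties to the lossy channel by conditioning on the number of arrivals and on the fate of the first packet, and by rearranging the resulting sums.

In this paper, we treat loss and recoding together. If a lost packet is recorded as a zero vector, the next node sees a stationary sequence of vectors. The drop between two consecutive increments of $E_r$ is then the probability that the last packet is redundant but would have been innovative without the first packet. Concavity holds because this probability is non-negative, and the strictness conditions say when it is positive. Neither the lossless case nor the transfer is needed.

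The ingredients are known. Zero vectors for lost packets, a comparison of nested spans in the lossless case, and a time shift of the loss pattern each occur at a separate stage of [8]. Dropping the first term and shifting time is also the textbook proof that the conditional entropies of a stationary process are non-increasing [10, Theorem 4.2.2]. See [11, Proposition 28] for the analogous statement about the number of distinct symbols. Our contribution is to apply this argument directly to the received vectors and to read both strictness conditions from the resulting identity.

Section II describes the model. Section III proves the theorem and shows by example that it does not extend to systematic recoding. Section IV, on which the proof does not depend, rederives the consequences for optimal recoding numbers. Section V concludes.

## II. Adaptive Recoding Model

### A. Batched Network Coding

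Fix a node and a batch. Each packet of the batch carries a coefficient vector in $\mathbb F_q^M$, where $M$ is the batch size, and we identify the packet with this vector.

**Definition 1 (Rank).** The *rank* of a batch at a node is the dimension of the span of its packets held by that node.

A recoded packet is a linear combination of the held packets, with all coefficients drawn independently and uniformly from $\mathbb F_q$. The outgoing link is described by the *loss pattern* $\{Z_t\}_{t\ge1}$, where $Z_t=1$ if the $t$-th recoded packet arrives and $Z_t=0$ if it is lost. As in [8], the loss pattern is independent of the recoding coefficients, and its law does not depend on $q$. A random sequence is *stationary* if deleting its first term does not change its law.

**Definition 2 (Expected Rank Function).** For a batch of rank $r$, let $E_r(t)$ be its expected rank at the next node after $t$ recoded packets have been sent. The *increments* of $E_r$ are
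$$\Delta_{r,t}:=E_r(t+1)-E_r(t),\qquad t=0,1,2,\ldots$$

We call $E_r$ *monotonic increasing* if all its increments are non-negative, and *concave* if $\Delta_{r,c-1}\ge\Delta_{r,c}$ for all integers $c\ge1$. It is *strictly concave at* $c$ if $\Delta_{r,c-1}>\Delta_{r,c}$.

### B. Recoding Number Optimization

Suppose that a batch has rank $r\in\{0,\ldots,M\}$ with probability $h_r$, and that the node sends $t_{\rm avg}>0$ packets per batch on average. For each rank, the node chooses a probability distribution $\{\alpha_{t|r}\}_{t\ge0}$ for the number of packets, so as to solve
$$\max\ \sum_{r,t}h_r\alpha_{t|r}E_r(t)\quad\text{s.t.}\quad\sum_{r,t}h_r\alpha_{t|r}\,t=t_{\rm avg}.\tag{P}$$
Extend $E_r$ to real $t\ge0$ by linear interpolation. Restricting each distribution to two consecutive integers, and writing $t_r$ for its mean, gives
$$\max_{t_0,\ldots,t_M\ge0}\ \sum_r h_rE_r(t_r)\quad\text{s.t.}\quad\sum_r h_rt_r=t_{\rm avg}.\tag{IP}$$

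## III. Expected Rank Functions

### A. Formulation

Let $x_1,x_2,\ldots$ be the recoded packets of a batch of rank $r$. A surjective linear map has fibres of equal size, so these vectors are independent and uniform on the $r$-dimensional span of the held packets. Put $v_t:=Z_tx_t$, and write $\langle\cdot\rangle$ for the linear span, the empty span being $\{0\}$. Then
$$E_r(t)=\mathbb E\,[\dim\langle v_1,\ldots,v_t\rangle].\tag{1}$$

For the limit $q\to\infty$, say that $x_1,\ldots,x_t$ are in *general position* if any $r$ or fewer of them are linearly independent. Each $x_i$ lies in the span of a given set of fewer than $r$ others with probability at most $1/q$. By the union bound, general position therefore holds with probability tending to $1$ for fixed $r$ and $t$. In particular, $E_r(t)$ converges to $\mathbb E[\min\{r,Z_1+\cdots+Z_t\}]$, which is the expected rank function for $q\to\infty$.

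### B. Concavity under Stationary Loss

The following is [8, Theorem 1], with "if" strengthened to "if and only if". The sum $Z_2+\cdots+Z_c$, which is $0$ when $c=1$, is written $\operatorname{rk}(\mathbf Y_c)$ there.

**Theorem 1.** *Let $\{Z_t\}$ be stationary. For every $r\ge0$, the function $E_r$ is monotonic increasing and concave, both for finite $q$ and for $q\to\infty$. For $r\ge1$, it is strictly concave at $c\ge1$ if and only if*

i) $\Pr(Z_1=Z_{c+1}=1)>0$, *when $q$ is finite;*

ii) $\Pr(Z_1=Z_{c+1}=1,\ Z_2+\cdots+Z_c=r-1)>0$, *when $q\to\infty$.*

*Proof.* Let $q$ be finite. A new vector raises the dimension by one if it lies outside the current span, and otherwise leaves it unchanged. So (1) gives
$$\Delta_{r,t}=\Pr\big(v_{t+1}\notin\langle v_1,\ldots,v_t\rangle\big)\ge0.\tag{2}$$
Fix $c\ge1$ and put
$$W:=\langle v_2,\ldots,v_c\rangle\ \subseteq\ W':=\langle v_1,\ldots,v_c\rangle .$$
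By (2), $\Delta_{r,c}=\Pr(v_{c+1}\notin W')$. The sequence $\{v_t\}$ is stationary, because $\{Z_t\}$ and $\{x_t\}$ are stationary and independent of each other. Taking $t=c-1$ in (2) and shifting all indices by one thus gives $\Delta_{r,c-1}=\Pr(v_{c+1}\notin W)$. Subtracting,
$$\Delta_{r,c-1}-\Delta_{r,c}=\Pr(A),\qquad A:=\{v_{c+1}\in W'\setminus W\}.\tag{3}$$
Equations (2) and (3) prove monotonicity and concavity, and both properties pass to the limit $q\to\infty$. For strictness, let $r\ge1$.

i) The event $A$ forces $v_1\ne0$ and $v_{c+1}\ne0$, hence $Z_1=Z_{c+1}=1$. Conversely, $A$ occurs whenever $Z_1=Z_{c+1}=1$ and
$$x_1=x_{c+1}\ne0,\qquad x_2=\cdots=x_c=0 .$$
The displayed event has positive probability and is independent of the loss pattern. So $\Pr(A)>0$ if and only if i) holds.

ii) Put $N:=Z_2+\cdots+Z_c$. When $x_1,\ldots,x_{c+1}$ are in general position, $x_{c+1}$ lies in the span of a set of the others exactly when that set has at least $r$ members. In that case $A$ occurs if and only if $Z_{c+1}=1$ and $N<r\le Z_1+N$, which is the event in ii). General position has probability tending to $1$, so the limit of (3) is the probability in ii). ∎

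The derivation of (2) and (3) uses only the stationarity of $\{v_t\}$. It therefore also proves the following.

**Corollary 1.** *For every stationary sequence $\{v_t\}$ of random vectors in $\mathbb F_q^M$, the function $t\mapsto\mathbb E[\dim\langle v_1,\ldots,v_t\rangle]$ is monotonic increasing and concave.*

Thus the recoding coefficients may be sparse, correlated over time, or correlated with the losses, provided that coefficients and losses are jointly stationary.

### C. Example of Non-Concavity with Systematic Recoding

In *systematic recoding*, a node first forwards $r$ linearly independent held packets and then sends uniformly random combinations. The concluding section of [8] asks whether concavity survives this change. The sequence $\{v_t\}$ need no longer be stationary, and concavity can in fact fail under stationary loss over every finite field.

Take $r=1$, so that $x_1$ is a fixed non-zero vector. Let $\{Z_t\}$ be the stationary Markov chain that moves from $0$ to $1$ with probability $a$ and from $1$ to $0$ with probability $b$, where $0<a,b<1$. Its loss rate is $p=b/(a+b)$. Equation (2) does not need stationarity, and it gives
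$$\begin{aligned}
\Delta_{1,1}&=\Pr(v_1=0,\ v_2\ne0)=pa\,(1-q^{-1}),\\
\Delta_{1,2}&=\Pr(v_1=v_2=0,\ v_3\ne0)=p\Big[(1-a)a+\frac{a(1-b)}{q}\Big](1-q^{-1}).
\end{aligned}$$
The two terms in brackets correspond to the second packet being lost, or arriving as the zero vector. Hence $\Delta_{1,2}>\Delta_{1,1}$ whenever $qa<1-b$. For instance, $q=2$, $a=1/4$ and $b=1/20$ give a loss rate of $1/6$ and $\Delta_{1,2}/\Delta_{1,1}=49/40$.

## IV. Optimal Recoding Numbers under Concavity

For completeness, we recover the reduction of (P) to (IP) and the structure of an optimal solution [8, Theorems 4 and 5]. We use the greedy rule of [8] and certify its output by one supporting-line inequality. This is the classical multiplier argument for resource allocation [12], [13], and we claim no novelty for it.

Say that a point $\{t_r\}$ *uses* the increments $\Delta_{r,k}$ with $k<t_r$. In this language, the error-tolerant solutions of [8] are defined as follows.

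**Definition 3 (Preferred Solution).** A feasible point of (IP) is *preferred* if

i) no unused increment exceeds a used one, over all ranks including those with $h_r=0$; and

ii) at most one $t_r$ is a non-integer, and for such an $r$, $\Delta_{r,\lfloor t_r\rfloor}$ is a smallest used increment.

**Theorem 2.** *Let the expected rank functions $E_0,\ldots,E_M$ be concave. Then (P) and (IP) have the same maximum, and it is attained at a point of (IP) with at most one non-integer coordinate. This point can be chosen to be preferred if*
$$t_{\rm avg}\le\sum_{r:\,h_r>0}h_r\,\big|\{k:\Delta_{r,k}>0\}\big|.\tag{4}$$

*Proof.* The argument is given in the Appendix. ∎

For a finite field and stationary loss with $\Pr(Z_1=1)>0$, equation (2) shows that all increments with $r\ge1$ are positive. In that case (4) holds for every $t_{\rm avg}$ as soon as $h_0<1$. Some such condition is needed: on the same channel with $h_0=1$, every feasible point uses a zero increment and leaves positive ones unused.

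## V. Concluding Remarks

Under uniformly random recoding and stationary loss independent of it, the concavity of the expected rank follows from the stationarity of the received vectors. The single identity (3) gives the inequality and determines exactly when it is strict, for finite fields and in the large-field limit. For systematic recoding over a finite field, stationary loss is not enough, and it would be useful to characterize the loss patterns for which concavity remains true.

## Appendix: Proof of Theorem 2

Let $S:=\{r:h_r>0\}$, and start with $t_r=0$ for all $r$. In each step, choose $r\in S$ with the largest $\Delta_{r,t_r}$ and raise $t_r$ continuously towards the next integer. Stop as soon as $\sum_rh_rt_r=t_{\rm avg}$. Each completed step adds at least $\min_{r\in S}h_r$ to this sum, so the procedure ends. Only the last step can leave a non-integer coordinate.

Let $\lambda$ be the increment chosen in the last step. By concavity, the chosen increments never increase. For $r\in S$, the interpolated function $E_r$ therefore has slope at least $\lambda$ to the left of $t_r$. By concavity and the last greedy choice, it has slope at most $\lambda$ to the right of $t_r$. Hence
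$$E_r(t)\le E_r(t_r)+\lambda(t-t_r)\qquad\text{for all }t\ge0,\ r\in S.\tag{5}$$
Take any feasible point of (P), multiply (5) by $h_r\alpha_{t|r}$, and sum over $r\in S$ and the integers $t\ge0$. The terms containing $\lambda$ add up to $\lambda(t_{\rm avg}-t_{\rm avg})=0$, so
$$\sum_{r,t}h_r\alpha_{t|r}E_r(t)\le\sum_rh_rE_r(t_r).$$
Since (IP) is a restriction of (P), the point $\{t_r\}$ is optimal for both.

Now assume (4). If $\lambda$ were $0$, all positive increments of the ranks in $S$ would have been fully used before the last step. That step spends a positive amount, which would contradict (4). So $\lambda>0$.

For $r\notin S$, reset $t_r:=|\{k:\Delta_{r,k}>\lambda\}|$. This number is finite, because the increments are non-negative and their sum is at most $r$. The reset changes neither the objective nor the constraint. Every used increment is now at least $\lambda$, every unused one is at most $\lambda$, and $\Delta_{r,\lfloor t_r\rfloor}=\lambda$ if $t_r$ is a non-integer. The point is therefore preferred. ∎

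## References

Statement numbers for [7] and [8] refer to the arXiv versions.

[1] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, pp. 4413–4430, 2006.

[2] S. Yang and R. W. Yeung, "Batched sparse codes," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, pp. 5322–5346, 2014.

[3] S. Yang, S.-W. Ho, J. Meng, and E.-H. Yang, "Capacity analysis of linear operator channels over finite fields," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, pp. 4880–4901, 2014.

[4] B. Tang, S. Yang, B. Ye, S. Guo, and S. Lu, "Near-optimal one-sided scheduling for coded segmented network coding," *IEEE Trans. Comput.*, vol. 65, no. 3, pp. 929–939, 2016.

[5] H. H. F. Yin, S. Yang, Q. Zhou, and L. M. L. Yung, "Adaptive recoding for BATS codes," in *Proc. ISIT*, 2016, pp. 2349–2353.

[6] X. Xu, Y. L. Guan, and Y. Zeng, "Batched network coding with adaptive recoding for multi-hop erasure channels with memory," *IEEE Trans. Commun.*, vol. 66, no. 3, pp. 1042–1052, 2018.

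[7] H. H. F. Yin, S. Yang, Q. Zhou, L. M. L. Yung, and K. H. Ng, "BAR: Blockwise adaptive recoding for batched network coding," *Entropy*, vol. 25, no. 7, Art. no. 1054, 2023. arXiv:2105.07617.

[8] H. H. F. Yin, B. Tang, K. H. Ng, S. Yang, X. Wang, and Q. Zhou, "A unified adaptive recoding framework for batched network coding," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 4, pp. 1150–1164, 2021. arXiv:2105.07614.

[9] H. H. F. Yin, "Time efficiency of BATS coding on wireless relay network with overhearing," arXiv:2409.20463, 2024.

[10] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[11] Ł. Dębowski, "Vocabulary growth fundamentals: Bernstein functions and Hausdorff sequences," arXiv:2608.29449, 2026.

[12] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Oper. Res.*, vol. 11, no. 3, pp. 399–417, 1963.

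[13] B. Fox, "Discrete optimization via marginal analysis," *Management Sci.*, vol. 13, no. 3, pp. 210–216, 1966.
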